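# Minimax Optimality of the Stationary Points of Sparse Bayesian Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sparse Bayesian learning (SBL), also called automatic relevance determination, fits one prior variance per variable by maximizing the marginal likelihood. The objective is nonconvex, and its finite sample theory for noisy high dimensional regression has been confined to orthogonal designs. We bound the error of its global and local solutions when the noise hyperparameter exceeds the usual threshold level. On every design, the global solution attains the rate of best subset selection up to an unavoidable logarithm of the signal size. With several responses and well conditioned coefficient rows, every stationary point attains the minimax rate, again on every design. With a single response, bad local solutions can exist even on well conditioned designs. They disappear when the noise level is estimated from a tempered likelihood. Every stationary point is then minimax rate optimal under a lower sparse eigenvalue condition, and it selects the true model when the signal is strong. No side constraint or special initialization is needed, and coordinate descent attains the rate in polynomially many steps.

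## 1 Introduction

Suppose that we are given an $n\times p$ design $X=(x_1,\dots,x_p)$ and observe an $n\times q$ matrix
$$y=\mu+\varepsilon, \tag{1}$$
where the entries of $\varepsilon$ are independent $N(0,\sigma^2)$. We wish to estimate $\mu$. When $\mu=X\beta$ for a matrix $\beta$ with few nonzero rows, we also wish to estimate $\beta$ and its support. The case $q=1$ is ordinary sparse regression, the case $q>1$ is multi-task regression, and $p\gg n$ is allowed throughout.

SBL [17, 20, 25] uses a working model with noise variance $\tau/q$, in which the rows of the coefficient matrix are independent $N(0,(\tau/q)\gamma_jI_q)$. For $\gamma\in[0,\infty)^p$ put
$$K=X\,\mathrm{diag}(\gamma)X^\top,\qquad M=(I+K)^{-1}.$$
Maximizing the marginal likelihood, or evidence, over $\gamma$ means minimizing
$$L_\tau(\gamma)=\langle y,My\rangle/\tau+\log\det(I+K). \tag{2}$$
The estimator is the posterior mean $\hat\beta=\mathrm{diag}(\gamma)X^\top My$.

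When $\sigma$ is unknown, we raise the likelihood to a power $\alpha\in(0,1]$ before integrating, as is done for fractional posteriors [5]. The working noise variance is then $\hat\sigma^2=\alpha\tau/q$, and evidence maximization becomes the joint minimization of
$$Q_\alpha(\gamma,\tau)=L_\tau(\gamma)+\alpha n\log\tau . \tag{3}$$
Tempering thus changes only the rule for choosing $\tau$ in (2).

Both objectives are nonconvex, and the algorithms in use seek stationary points. This paper asks whether the global solution attains the optimal sparse rate, and whether the stationary points do.

## 2 Survey of Existing Results on Sparse Bayesian Learning

### 2.1 Terminologies

We write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the Frobenius norm and inner product. The rows of $b\in\mathbb R^{p\times q}$ are $b_j$, its support is $\{j:b_j\ne0\}$, and $\|b\|_{2,1}=\sum_j\|b_j\|$. The SBL fit does not depend on the scaling of the columns, so we take $\|x_j\|=1$.

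The orthogonal projection onto the span of $\{x_j:j\in T\}$ is $P_T$, and $P_T^\perp=I-P_T$. The sparse eigenvalues $\kappa_-(m)$ and $\kappa_+(m)$ are the minimum and maximum of $\|Xv\|^2$ over unit vectors with at most $m$ nonzero entries. The letters $c,C$ denote positive absolute constants.

Given $(\gamma,\tau)$, define
$$g_j=x_j^\top My,\quad a_j=x_j^\top Mx_j,\quad \ell_j=\gamma_ja_j\in[0,1),\quad z_j=\frac{\|g_j\|^2}{\tau a_j},$$
$$d=\sum_j\ell_j=\mathrm{tr}(I-M),\qquad w=\sum_j\ell_jz_j,\qquad R=\|X\hat\beta-\mu\|^2 .$$
Then $\hat\beta_j=\gamma_jg_j$ and $\partial L_\tau/\partial\gamma_j=a_j(1-z_j)$. We call $d$ the effective dimension. The posterior expectation of the squared prediction error is $R+\tau d$, so a bound on this sum also gives contraction of the whole empirical Bayes posterior.

**Definition 1.**

(a) A vector $\gamma$ is a *local solution* of (2) if it is stationary, that is, $z_j\le1$ and $\gamma_j(1-z_j)=0$ for all $j$. In this case $w=d$.

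(b) It is an *approximate local solution* if $\max_jz_j\le2$ and $d\le w+1$.

(c) A pair $(\gamma,\tau)$ is an (approximate) local solution of (3) if $\gamma$ is one for (2) and $\tau=\langle y,My\rangle/(\alpha n)$.

Our benchmark for $s$ nonzero rows is the minimax prediction rate $\sigma^2s\{q+\log(p/s)\}$. It cannot be improved on well conditioned designs [16, 18]. Exhaustive subset selection attains it on all designs [6].

### 2.2 Previous Results

Much of the theory of SBL concerns noiseless data. Wipf and Rao [24] showed that the global solution is then maximally sparse, and that local minima are attained at vectors with at most $n$ nonzero entries. Still without noise, bad local solutions are known to be absent when the coefficients have widely separated magnitudes [26], or when the nonzero rows of $\beta$ are orthogonal [22]. The benefit of linearly independent rows for noiseless recovery is also known for subspace and greedy methods [9]. Wipf and Nagarajan [23] identified SBL with least squares under a nonseparable concave penalty.

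With noise, Atchadé and Yee [3] obtained the sparse rate for a thresholded version of SBL on orthogonal designs. Rudy and Sapsis [19] studied sparser variants, including inflation of the noise variance, and their analysis also takes the design to be orthogonal. Aravkin et al. [2] studied mean squared error for orthogonal designs and in fixed dimension. Ament and Gomes [1] related SBL to stepwise regression. Xiao and Slock [27] recently derived large system relations for stationary points on iid Gaussian designs. We know of no minimax bound for a global or local solution of (2) on general designs with $p\gg n$.

More is known for separable concave penalties such as SCAD and MCP. Zhang and Zhang [28] control the global solution under a null consistency condition, and they control local solutions that are sparse or nearly optimal in value. Feng and Zhang [11] treat local solutions reached along suitable paths. Loh and Wainwright [14, 15] cover all stationary points, but only under a side constraint. Their $\ell_1$ ball must contain the truth, the sample size must grow with its squared radius, and the concavity of the penalty must be dominated by the curvature of the loss. Without conditions on the design, separable penalties can have local minima with a slow rate [29].

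## 3 High-Level Description of Main Results

The analysis uses an exact representation. The SBL fit is an average of least squares fits $P_Ty$ over a random subset $T$ of mean size $d$. At a local solution, the variance of $P_Ty$ over $T$ equals $\tau d$. A bound on the noise fitted by each subset therefore controls the noise fitted by SBL, simultaneously for all $\gamma$. Subsection 4.1 states this bound and introduces our design quantity.

Subsection 4.2 treats the global solution. Its error is of order $\tau s$ times a logarithm of the signal size, on every design.

Subsection 4.3 treats local solutions. All of them satisfy an $\ell_1$ type bound on every design. Those of moderate effective dimension satisfy a fast oracle inequality with leading constant one. If the nonzero rows of $\beta$ are well conditioned, neither the dimension nor the design needs to be restricted. This includes designs on which the group Lasso is inconsistent at every penalty level. For $q=1$, we show that the restriction on the dimension is needed.

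Subsection 4.4 compares local solutions with the oracle least squares estimator. Their distance, and the number of false selections, are governed by the number of weak signals.

Subsection 4.5 removes the restriction on the dimension. Stationarity of (3) in $\tau$ forces $d\le\alpha n$, so the tempered evidence has no stationary point of large effective dimension. The preceding results then apply to all of its stationary points, whatever the magnitude of the signal.

## 4 Technical Statements of the Main Results

### 4.1 General Assumptions and Definitions

Fix a deterministic comparison matrix $b\neq0$ with support $S$. Put $s=|S|$ and $A=\|Xb-\mu\|^2$. In a correctly specified model we take $b=\beta$, so that $A=0$.

**Definition 2.** For $m\in\{1,2,\dots,\infty\}$, the *partial correlation factor* $\psi_m=\psi_m(b)$ is the largest $\psi\in[0,1]$ such that
$$\|P_T^\perp Xb\|^2\ge\psi\sum_j\|b_j\|^2\,\|P_T^\perp x_j\|^2\qquad\text{whenever }|T|\le m .$$

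This factor measures cancellation among the true terms after other variables are regressed out. It does not require a true column to be far from the other columns. It is related to the submodularity ratio of Das and Kempe [7].

**Proposition 1.** *Let $\Phi(b)$ be the $s\times s$ matrix with entries $\langle b_i,b_j\rangle/(\|b_i\|\|b_j\|)$, $i,j\in S$. Then*
$$\psi_m\ge\kappa_-(m+s)\qquad\text{and}\qquad\psi_m\ge\psi_\infty\ge\lambda_{\min}(\Phi(b)).$$

The second bound does not involve $X$.

We next describe the noise. Fix $0<k\le p$ and $t>0$, and set
$$\lambda=\sigma\big\{\sqrt q+\sqrt{2\log(p/k)}\big\},\qquad \zeta=2\sigma\sqrt{k+t+1}.$$
The choice $k=s$ gives the minimax rate. The choice $k=1/p$ needs no knowledge of $s$ and replaces $\log(p/s)$ by a multiple of $\log p$.

Let $V_T\subset\mathbb R^{n\times q}$ be the span of $\mu$, $Xb$ and all matrices $Xv$ with $v$ supported in $T$. Let $\Pi_T$ be the orthogonal projection onto $V_T$. Define the events
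$$\mathcal E_1=\big\{\|\Pi_T\varepsilon\|\le\lambda\sqrt{|T|}+\zeta\ \text{ for all }T\big\},$$
$$\mathcal E_2=\big\{\|P_{S\cup T}P_S^\perp\varepsilon\|\le\lambda\sqrt{|T|}\ \text{ for all }T\subset S^c\big\},$$
$$\mathcal E_3=\big\{3/4\le\|\varepsilon\|^2/(nq\sigma^2)\le5/4\big\}.$$
The first two are versions of the null consistency condition for the $\ell_0$ penalty in [28].

**Proposition 2.** *For every design, $P(\mathcal E_1)\ge1-e^{-t}$, $P(\mathcal E_2)\ge2-e^k$ and $P(\mathcal E_3)\ge1-2e^{-nq/128}$.*

In Subsections 4.2 to 4.4 we fix $\eta\in(0,1)$ and assume
$$\tau\ge(\lambda/\eta)^2. \tag{4}$$
The theorems hold simultaneously for all such $\tau$, so $\tau$ may depend on the data.

**Remark 1.** If $\log(p/k)=o(q)$, then (4) allows the working variance $\tau/q$ to exceed $\sigma^2$ by an arbitrarily small fixed factor. For $q=1$, a logarithmic inflation is necessary. Indeed, for $X=I$ the only local solution gives $\hat\beta_j=y_j(1-\tau/y_j^2)_+$, so that $|\hat\beta_j|\ge(|y_j|-\sqrt\tau)_+$. If $\mu=0$ and $\tau\le(2-\delta)\sigma^2\log p$ for a fixed $\delta>0$, the error grows as a power of $p$. The same example rules out any fixed $\alpha$ in (3), including the classical $\alpha=1$, because $\tau\le\|y\|^2/(\alpha n)$.

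### 4.2 The Global Solution

The function (2) tends to infinity with $\sum_j\gamma_j$, so it has a minimizer. Define
$$G(b)=\sum_{j\in S}\big\{1+\log(1+\|b_j\|^2/\lambda^2)\big\}.$$

**Theorem 1.** *On $\mathcal E_1$, for every design, every global solution of (2) satisfies*
$$R+2\tau d\le\frac{2\tau G(b)}{1-\eta}+\frac{12(A+\zeta^2)}{(1-\eta)^2}.$$

The logarithm in $G$ cannot be removed, by Proposition 3(i) below. We do not claim that the global solution can be computed efficiently on arbitrary designs.

### 4.3 Approximate Local Solutions

**Theorem 2.** *On $\mathcal E_1$, every approximate local solution of (2) has the following properties.*

*(i) For every design,*
$$R+(1-\eta)\tau d\le A+\tau+\frac{\zeta^2}{1-\eta}+3\sqrt\tau\,\|b\|_{2,1}.$$

*(ii) If $d\le m/2$ and $\psi_m>0$, then*
$$R+(1-\eta)\tau d\le A+\frac{2\zeta^2+9\tau s/\psi_m}{1-\eta}. \tag{5}$$

*(iii) If $d\le m/2$ and $\mu=Xb$, then $\kappa_-(s+2m)\,\|\hat\beta-b\|^2\le4(R+2\tau d)$.*

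Taking $m=\infty$ and using Proposition 1 gives the following.

**Corollary 1.** *Let $\mu=X\beta$ with $\lambda_{\min}(\Phi(\beta))\ge\kappa_0>0$. On $\mathcal E_1$, for every design, every approximate local solution of (2) satisfies*
$$\|X\hat\beta-X\beta\|^2+(1-\eta)\tau d\le\frac{2\zeta^2+9\tau s/\kappa_0}{1-\eta}.$$

With $k=s$, $t\le s$ and equality in (4), this is the minimax rate for fixed $\eta$ and $\kappa_0$. The hypothesis requires $q\ge s$ and always holds when $s=1$. The columns of $X$ may be arbitrarily close to collinear, including those in the support.

For general $\beta$, part (i) shows that all local solutions have $d\le m/2$ as long as $\|\beta\|_{2,1}/\sqrt\tau+\zeta^2/\tau+1$ is a small multiple of $m$. The third example below shows that this range is of the right order.

**Proposition 3.** *Each of the following holds with probability tending to one along a sequence of models $\mu=X\beta$ with $s=2$.*

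*(i) With $q=1$ and $\tau$ fixed, $G(\beta)\to\infty$ and every global solution of (2) has $R\ge c\tau G(\beta)$.*

*(ii) With $q=2$, $p=n$ and $\Phi(\beta)=I$, the group Lasso has squared prediction error greater than $n\sigma^2$ at every penalty level.*

*(iii) With $q=1$, $p=n+2$, $\kappa_-(n/8)\ge1/2$, $4\sigma^2\log n\le\tau=o(n\sigma^2)$ and $\|\beta\|_1=4n\sqrt\tau$, the function (2) has a strict local minimum with $R\ge n\sigma^2/3$.*

In example (ii), Corollary 1 with $\tau\asymp\sigma^2\log n$ bounds the error of every stationary point of SBL by $O(\sigma^2\log n)$.

### 4.4 Sparsity and the Oracle Property

Let $\mu=X\beta$ and $b=\beta$. Fix a finite $m$ with $\kappa=\kappa_-(s+2m)>0$, and let $\hat\beta^o$ be the least squares estimator restricted to $S$. With $\lambda_0=8\sqrt\tau/\{(1-\eta)\kappa\}$, define the effective number of weak signals as
$$s_o=\#\{j\in S:\|\hat\beta^o_j\|<\lambda_0\}+\sum_{j:\|\hat\beta_j^o\|\ge\lambda_0}\frac{\tau}{\|\hat\beta^o_j\|^2}\ \le\ s .$$

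**Theorem 3.** *On $\mathcal E_2$, every local solution of (2) with $d\le m/2$ satisfies*
$$\|X(\hat\beta-\hat\beta^o)\|^2\le\frac{16\tau s_o}{(1-\eta)^2\kappa},\qquad\|\hat\beta-\hat\beta^o\|^2\le\lambda_0^2s_o .$$
*Moreover, every nonempty set $J\subset\mathrm{supp}(\hat\beta)\setminus S$ satisfies*
$$\frac{|J|}{\kappa_+(|J|)}\le\frac{32s_o}{(1-\eta)^4\kappa^2}. \tag{6}$$
*In particular, $\mathrm{supp}(\hat\beta)=S$ if $s_o<(1-\eta)^4\kappa^2/32$.*

**Remark 2.** With bounded sparse eigenvalues, (6) gives $O(s_o)$ false selections. For $q=1$ and $\min_{j\in S}|\hat\beta_j^o|\ge\max(\lambda_0,\tau/\sigma)$, the prediction error is $O_P(\sigma^2s/\kappa)$, with no factor $\log p$. The bias of the Lasso prevents such an improvement [4]. For coefficients of equal size, our condition for exact selection is stronger by a factor $\sqrt s$ than the one available for penalties that are exactly flat at large values [28].

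### 4.5 Local Solutions with Estimated Noise Level

We now consider (3), and assume
$$\frac1n\le\alpha\le\frac{q\sigma^2}{32\lambda^2},\qquad\zeta^2\le\frac{nq\sigma^2}{16},\qquad A\le nq\sigma^2. \tag{7}$$
The range of $\alpha$ does not depend on $\sigma$. We have not optimized the constants. Put $m=\lceil4\alpha n\rceil$.

**Theorem 4.** *Assume (7). Almost surely, (3) has a global solution. On $\mathcal E_1\cap\mathcal E_3$ the following hold.*

*(i) Every approximate local solution of (3) has $d\le m/2$, $\hat\sigma^2\ge\sigma^2/2$ and $\tau\ge16\lambda^2$. Hence Theorem 2 applies to it with $\eta=1/2$. If it is a local solution and $\mathcal E_2$ holds, so does Theorem 3.*

*(ii) If $s\le\alpha n\psi_m/144$, every approximate local solution has $\hat\sigma^2\le15\sigma^2$ and*
$$R+\frac{\tau d}2\le A+4\zeta^2+\frac{270\,q\sigma^2s}{\alpha\psi_m}.$$

*(iii) If $G(b)\le\alpha n/16$, then for every design every global solution has*
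$$R+2\tau d\le C\{A+\zeta^2+q\sigma^2G(b)/\alpha\}.$$

**Corollary 2.** *There are absolute constants $c_0,c_1>0$ with the following property. Let $\mu=X\beta$, $0<k\le s$, $\Lambda=q+\log(p/k)$ and $\alpha=c_0q/\Lambda$. Suppose that $s\Lambda\le c_1\kappa_0nq$ for some $\kappa_0\in(0,1]$, and that one of the following holds:*

*(a) $\lambda_{\min}(\Phi(\beta))\ge\kappa_0$, and $X$ is arbitrary;*

*(b) $q=1$, and $X$ is the column normalization of a matrix, independent of $\varepsilon$, with iid centered Gaussian rows whose correlation matrix has smallest eigenvalue at least $\kappa_0$.*

*Then, with probability at least $1-e^{-s\Lambda}-Ce^{-cn}$, every approximate local solution of (3) satisfies*
$$\|X\hat\beta-X\beta\|^2+\tau d\le C\sigma^2s\{q+\log(p/k)\}/\kappa_0 .$$

Finally, we consider the greedy coordinate method of Tipping and Faul [21]. Each step sets $\tau=\langle y,My\rangle/(\alpha n)$ and then performs whichever of the $p$ updates
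$$\gamma_j\leftarrow\gamma_j+\max(z_j-1,-\ell_j)/a_j$$
decreases $L_\tau$ the most.

**Theorem 5.** *Assume (7). On $\mathcal E_1\cap\mathcal E_3$, from any starting point with matrix $K_0$, this method reaches an approximate local solution of (3) in at most*
$$4p^2\Big\{\alpha n\log\frac{2\|y\|^2}{nq\sigma^2}+\log\det(I+K_0)\Big\}$$
*steps.*

The stopping rule, Definition 1(b), can be checked from the data. In case (a) of Corollary 2 we thus obtain a polynomial time estimator with the minimax rate and no condition on the design.

## 5 Technical Proofs

We begin with three lemmas. They use the ridge regression formula
$$\langle v,Mv\rangle=\min_h\Big\{\|v-Xh\|^2+\sum_j\|h_j\|^2/\gamma_j\Big\}, \tag{8}$$
where $h_j$ is constrained to be zero when $\gamma_j=0$, and $0/0=0$. Since $X\hat\beta=(I-M)y=KMy$ and $M-M^2=MKM$, we also have
$$\langle My,X\hat\beta\rangle=\sum_j\frac{\|\hat\beta_j\|^2}{\gamma_j}=\tau w,\qquad\langle y,My\rangle=\|My\|^2+\tau w. \tag{9}$$

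Given $\gamma$, let $T$ be the determinantal random subset with probabilities
$$\det(X_T^\top X_T)\prod_{j\in T}\gamma_j\Big/\det(I+K).$$
These sum to one by the Cauchy–Binet formula. We write $E_T$ for expectation over $T$ with the data and $\gamma$ held fixed.

The first identity below is known. Ridge estimators were written as averages of subset regressions in [13], and [10] surveys the determinantal form. We include the short proof.

**Lemma 1.** *We have $E_TP_T^\perp=M$ and $E_T|T|=d$. If $d\le m/2$, then for every $x\in\mathbb R^n$,*
$$x^\top Mx\le2E_T\big[\|P_T^\perp x\|^2I\{|T|\le m\}\big]. \tag{10}$$

*Proof.* Appending $x$ to $X_T$ multiplies the Gram determinant by $\|P_T^\perp x\|^2$. Expand $\det(I+\theta K+uxx^\top)$ by the Cauchy–Binet formula and compare coefficients of $u$. This gives
$$\det(I+\theta K)\,x^\top(I+\theta K)^{-1}x=\det(I+K)\,E_T\big[\theta^{|T|}\|P_T^\perp x\|^2\big].$$
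At $\theta=1$ we get $E_TP_T^\perp=M$. The columns in $T$ are almost surely independent, so taking traces gives $E_T|T|=d$. Differentiating at $\theta=1$ gives
$$E_T\big[|T|\,\|P_T^\perp x\|^2\big]=d\,x^\top Mx-x^\top MKMx\le d\,x^\top Mx .$$
Thus the sets with $|T|>m$ contribute at most $(d/m)x^\top Mx$ to $E_T\|P_T^\perp x\|^2$. This proves (10). ∎

**Lemma 2.** *For any $\gamma$, put $u=X\hat\beta-Xb$, $D=\|u\|^2+\tau w$ and $N=\lambda\sqrt d+\zeta$. Then $D=E_T\|P_Ty-Xb\|^2$. On $\mathcal E_1$,*
$$\langle\varepsilon,u\rangle\le N\sqrt D,\qquad\langle y,My\rangle\ge\|\varepsilon\|^2-N^2. \tag{11}$$
*If $d\le m/2$, then*
$$\psi_m\sum_j\|b_j\|^2a_j\le2D. \tag{12}$$

*Proof.* By Lemma 1, $P_Ty$ has mean $X\hat\beta$. Its variance is
$$\langle y,(I-M)y\rangle-\|(I-M)y\|^2=\langle y,(M-M^2)y\rangle=\tau w .$$
This gives the formula for $D$.

On $\mathcal E_1$, Minkowski's inequality gives $E_T\|\Pi_T\varepsilon\|^2\le N^2$. Since $P_Ty-Xb\in V_T$,
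$$\langle\varepsilon,u\rangle=E_T\langle\Pi_T\varepsilon,P_Ty-Xb\rangle\le N\sqrt D .$$
Also, $P_T^\perp y$ differs from $\varepsilon$ by an element of $V_T$. Hence $\|P_T^\perp y\|^2\ge\|\varepsilon\|^2-\|\Pi_T\varepsilon\|^2$, and averaging over $T$ completes (11).

Finally, apply (10) to each $x_j$ and then use Definition 2:
$$\psi_m\sum_j\|b_j\|^2a_j\le2E_T\|P_T^\perp Xb\|^2\le2E_T\|P_Ty-Xb\|^2=2D.\qquad∎$$

**Lemma 3.** *Let $d\le m/2$ and $\kappa=\kappa_-(s+2m)$. If $\Delta_j=0$ whenever $j\notin S$ and $\gamma_j=0$, then*
$$\|X\Delta\|^2+\sum_{j\notin S}\|\Delta_j\|^2/\gamma_j\ge\kappa\|\Delta\|^2/4. \tag{13}$$

*Proof.* We may assume $\kappa>0$. For $|F|\le s+m$, let $M_{(F)}$ be the matrix $M$ obtained after setting $\gamma_j=0$ on $F$. The corresponding random subset avoids $F$. Its mean size is at most $d$, because $M_{(F)}\succeq M$, so it has at most $m$ elements with probability at least $1/2$. By Lemma 1,
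$$\langle Xv,M_{(F)}Xv\rangle\ge\kappa\|v\|^2/2\qquad\text{for }v\text{ supported in }F. \tag{14}$$

Taking $F=\{j\}$ and using the Sherman–Morrison formula gives
$$\frac{\ell_j}{1-\ell_j}=\gamma_jx_j^\top M_{(\{j\})}x_j\ge\gamma_j\kappa/2 .$$
Hence $\gamma_j>2/\kappa$ implies $\ell_j>1/2$, which happens for at most $2d\le m$ indices.

Let $F$ consist of these indices together with $S$. By (8) and (14), the left side of (13) is at least $\kappa\|\Delta_F\|^2/2$. It is also at least $\sum_{j\notin F}\|\Delta_j\|^2/\gamma_j\ge\kappa\|\Delta_{F^c}\|^2/2$. Averaging the two bounds proves (13). ∎

### 5.1 Proof of Proposition 1

The residual $P_T^\perp Xb$ equals $Xv$ for some $v$ supported in $S\cup T$ that agrees with $b$ outside $T$. For $|T|\le m$, its squared norm is therefore at least $\kappa_-(m+s)\sum_{j\notin T}\|b_j\|^2$. The first bound follows, since $\|P_T^\perp x_j\|$ is zero on $T$ and at most one elsewhere.

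For the second bound, let $W$ be the Gram matrix of the vectors $\|b_j\|P_T^\perp x_j$, $j\in S$. Then
$$\|P_T^\perp Xb\|^2=\mathrm{tr}(W\Phi(b))\ge\lambda_{\min}(\Phi(b))\,\mathrm{tr}\,W.\qquad∎$$

### 5.2 Proof of Proposition 2

For a projection $\Pi$ of rank at most $r$, Gaussian concentration gives
$$P\{\|\Pi\varepsilon\|>\sigma(\sqrt r+\sqrt{2u})\}\le e^{-u}.$$
We also have $\sum_T(k/p)^{|T|}=(1+k/p)^p\le e^k$.

For $\mathcal E_1$, take $r=q|T|+2$ and $u=|T|\log(p/k)+k+t$, and sum over all $T$. For $\mathcal E_2$, take $r=q|T|$ and $u=|T|\log(p/k)$, and sum over nonempty $T$. The bound for $\mathcal E_3$ is the standard chi-square tail bound. ∎

### 5.3 Proof of Proposition 3

Let $e_i$ denote the coordinate vectors of $\mathbb R^n$.

(i) Take $p=2$, $x_1=e_1$ and $x_2\propto e_1+\delta e_2$. Let $\mu=\rho e_2$ with $\rho^2=(\tau/4)\log(1/\delta)$, and let $\delta\to0$. Both coefficients have size $(1+o(1))\rho/\delta$, so $G(\beta)\asymp\log(1/\delta)$.

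Write $P=P_{\{1,2\}}$. With probability tending to one, $\|Py\|^2\le2\rho^2$. Comparison with $\gamma=0$ gives $\tau\log(1+\gamma_2)\le\|Py\|^2$, so $\gamma_2\le\delta^{-1/2}$. Therefore
$$|e_2^\top X\hat\beta|\le\delta\gamma_2\|Py\|=o(\rho),$$
and $R\ge(1-o(1))\rho^2$.

(ii) Take unit vectors $x_1,x_2\in\mathrm{span}(e_1,e_2)$ with $\|x_1-x_2\|=1$. Let $x_3\propto x_1-x_2+e_3/n$, and let $x_j=e_j$ for $j\ge4$. The nonzero rows of $\beta$ are $\beta_1=\sigma n^2(1,0)$ and $\beta_2=\sigma n^2(0,1)$.

Suppose that $v$ minimizes $\|y-Xv\|^2/2+\nu\|v\|_{2,1}$ and that $\|Xv-\mu\|^2\le n\sigma^2$. The third row of $Xv$ shows that $\|v_3\|=O(\sigma n^{3/2})$. Hence $v_j=\beta_j+O(\sigma n^{3/2})$ for $j=1,2$.

Put $r=y-Xv$. The optimality conditions give
$$\|(x_1-x_2)^\top r\|=(\sqrt2+o(1))\nu,\qquad\|x_3^\top r\|\le\nu .$$
It follows that $\nu\le C\|e_3^\top r\|/n\le C(\|\varepsilon_3\|+\sigma\sqrt n)/n$. The rows $j\ge4$ then contribute
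$$\sum_{j\ge4}(\|\varepsilon_j\|-\nu)_+^2=(2-o_P(1))n\sigma^2$$
to the error, a contradiction.

(iii) Let $n$ be a multiple of $8$. Let $f$ and $f'$ be the normalized indicators of the first and second halves of $\{1,\dots,n\}$. The columns of $X$ are $e_1,\dots,e_n$ and $x_\pm=(f\pm f')/\sqrt2$. For any $n/8$ columns, the off-diagonal block of the Gram matrix has operator norm at most $1/2$. Thus $\kappa_-(n/8)\ge1/2$.

Give both $x_+$ and $x_-$ the coefficient $2n\sqrt\tau$. Then $\mu_i=4\sqrt{n\tau}$ on the first half and $\mu_i=0$ on the second. With probability tending to one, $\max_i|\varepsilon_i|<\sqrt\tau$ and $|f'^\top\varepsilon|\le\sqrt\tau/2$.

Set $\gamma_i=y_i^2/\tau-1$ on the first half, and set all other coordinates to zero. Then $z_i=1$ on the first half and $z_i<1$ on the second. Since $y_i\ge3\sqrt{n\tau}$ on the first half,
$$0<f^\top My=\sqrt{2/n}\sum_{i\le n/2}\tau/y_i\le\sqrt\tau/4 .$$
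Together with $a_\pm\ge1/2$, this gives $z_\pm\le9/16$.

So the partial derivatives in the zero coordinates are strictly positive. The Hessian in the remaining coordinates is diagonal with entries $(1+\gamma_i)^{-2}$. Hence $\gamma$ is a strict local minimum.

On the first half, the error of the fit is $\varepsilon_i-\tau/y_i$, and $\sum_{i\le n/2}\tau^2/y_i^2\le\tau/18$. Thus $R=(1/2+o_P(1))n\sigma^2$. ∎

### 5.4 Proof of Theorem 1

Compare the solution with $\gamma_j^*=\|b_j\|^2/\tau$. By (8), Hadamard's inequality and $\tau\ge\lambda^2$,
$$\tau L_\tau(\gamma^*)\le\|y-Xb\|^2+\tau G(b).$$
A global solution is a local solution, so $w=d$. Also $\log\det(I+K)\ge d$. By (9),
$$\tau L_\tau(\gamma)\ge\|y-X\hat\beta\|^2+2\tau d .$$
With $Z=R+2\tau d$, expanding the squares gives
$$Z\le A+\tau G(b)+2\langle\varepsilon,u\rangle .$$

We have $N\le\eta\sqrt{\tau d}+\zeta$ by (4), and $\sqrt D\le\sqrt{R+\tau d}+\sqrt A$ by the triangle inequality. Put $W=\sqrt A+\zeta$. Then (11) gives
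$$2\langle\varepsilon,u\rangle\le\eta Z+2W\sqrt Z+2\zeta\sqrt A .$$
Consequently
$$(1-\eta)Z\le\tau G(b)+W^2+2W\sqrt Z\le\tau G(b)+\frac{3W^2}{1-\eta}+\frac{(1-\eta)Z}2 .$$
The theorem follows from $W^2\le2(A+\zeta^2)$. ∎

### 5.5 Proof of Theorem 2

Let $B=\sum_j\|b_j\|\sqrt{a_j}$. Since $z_j\le2$, we have $\langle My,Xb\rangle\le\sqrt{2\tau}B$. By (9),
$$\langle My,u\rangle\ge\tau w-\sqrt{2\tau}B .$$
Now $My=\varepsilon-(X\hat\beta-\mu)$. As in the sharp oracle inequalities of [12], we use the identity $2\langle X\hat\beta-\mu,u\rangle=R+\|u\|^2-A$. Together with (11) and $w\ge d-1$, it gives
$$R-A+\tau(d-1)\le2N\sqrt D-D+2\sqrt{2\tau}B. \tag{15}$$
For every $h\ge0$, condition (4) implies
$$(N+h)^2\le(\eta\sqrt{\tau d}+\zeta+h)^2\le\eta\tau d+\frac{(\zeta+h)^2}{1-\eta}. \tag{16}$$

(i) Use $B\le\|b\|_{2,1}$ and $2N\sqrt D-D\le N^2$ in (15), and apply (16) with $h=0$.

(ii) By the Cauchy–Schwarz inequality and (12), $B^2\le2sD/\psi_m$. With $h=2\sqrt{\tau s/\psi_m}$, the right side of (15) is at most
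$$2(N+h)\sqrt D-D\le(N+h)^2 .$$
Now (16) gives
$$R+(1-\eta)\tau d\le A+\tau+\frac{2\zeta^2+8\tau s/\psi_m}{1-\eta}.$$
This implies (5), because $s/\psi_m\ge1$.

(iii) Apply Lemma 3 to $\Delta=\hat\beta-b$. By (9), the left side of (13) is at most $R+\tau w$, and $w\le2d$. ∎

### 5.6 Proof of Theorem 3

Put
$$e=P_S^\perp\varepsilon,\qquad\Delta=\hat\beta-\hat\beta^o,\qquad d_0=\sum_{j\notin S}\ell_j,\qquad D_0=\|X\Delta\|^2+\tau d_0 .$$
At a local solution, $\langle g_j,\hat\beta_j\rangle=\|\hat\beta_j\|^2/\gamma_j=\tau\ell_j$. Since $My=e-X\Delta$, taking the inner product with $X\Delta$ gives
$$D_0=\langle e,X\Delta\rangle-\sum_{j\in S}\langle g_j,\Delta_j\rangle. \tag{17}$$
Lemma 3 gives $\kappa\|\Delta\|^2\le4D_0$.

*The noise term.* Consider the design $\tilde X$ with columns $\tilde x_j=P_S^\perp x_j$, $j\notin S$, and the same $\gamma_j$. Let $\tilde M$ be its matrix $M$, and let $\tilde H=I-\tilde M$. Applying $P_S^\perp$ inside (8) shows that $\tilde x_j^\top\tilde M\tilde x_j\le a_j$. Therefore $\mathrm{tr}\,\tilde H\le d_0$.

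Lemma 1 does not use the normalization of the columns, so it applies to $\tilde X$. On $\mathcal E_2$ it gives
$$\langle e,\tilde He\rangle\le\lambda^2\,\mathrm{tr}\,\tilde H\le\eta^2\tau d_0 .$$
Next apply (8) to $\tilde X$, with $v=e$ and $h=\eta\hat\beta_{S^c}$. Since $\tilde X\hat\beta_{S^c}=P_S^\perp X\Delta$,
$$2\eta\langle e,X\Delta\rangle\le\langle e,\tilde He\rangle+\eta^2D_0\le2\eta^2D_0 .$$
Thus (17) yields $(1-\eta)D_0\le\|g_S\|\,\|\Delta\|$, where $g_S$ has rows $g_j$, $j\in S$.

*The bias term.* We have $\|g_j\|\le\sqrt\tau$ and $\|g_j\|\|\hat\beta_j\|=\tau\ell_j\le\tau$. Therefore
$$\|g_j\|\|\hat\beta^o_j\|\le\tau+\sqrt\tau\|\Delta_j\|.$$
Use this bound when $\|\hat\beta_j^o\|\ge\lambda_0$, and $\|g_j\|\le\sqrt\tau$ otherwise. We obtain
$$\|g_S\|\le\sqrt{\tau s_o}+(1-\eta)\kappa\|\Delta\|/8 .$$
Combining this with $\kappa\|\Delta\|^2\le4D_0$ gives
$$(1-\eta)D_0\le2\sqrt{\tau s_oD_0/\kappa}+(1-\eta)D_0/2 .$$
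Hence $D_0\le16\tau s_o/\{(1-\eta)^2\kappa\}$, which proves both error bounds.

*False selections.* We count these with the upper sparse eigenvalue, as in [28]. Let $h_j=\tilde x_j^\top\tilde H\tilde x_j$. For $j\in J$ we have $z_j=1$, so
$$\sqrt\tau\big(\|\tilde x_j\|-\sqrt{h_j}\big)\le\sqrt{\tau a_j}=\|g_j\|\le\eta\sqrt\tau\|\tilde x_j\|+\|x_j^\top X\Delta\| .$$
The last step uses $\mathcal E_2$ with $T=\{j\}$. Also $\|\tilde x_j\|^2\ge\kappa$ and $\sum_{j\in J}h_j\le\kappa_+(|J|)\,\mathrm{tr}\,\tilde H$. Rearranging, squaring and summing over $J$ gives
$$(1-\eta)^2\tau\kappa|J|\le2\kappa_+(|J|)D_0,$$
which implies (6).

Suppose finally that $s_o<(1-\eta)^4\kappa^2/32$. Since $\kappa_+(1)=1$, (6) excludes every false selection. Since $s_o<1$, we have $\|\hat\beta_j^o\|\ge\lambda_0>\|\Delta\|$ for all $j\in S$, so no true variable is lost. ∎

### 5.7 Proof of Theorem 4

Minimizing (3) over $\tau$ leaves, up to an additive constant,
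$$Q(\gamma)=\alpha n\log\langle y,My\rangle+\log\det(I+K).$$
Almost surely, $\rho^2=\min_{|T|<n}\|P_T^\perp y\|^2$ is positive. The random subset has size $n$ with probability $\det K/\det(I+K)$, which is at most $\lambda_{\min}(K)/\{1+\lambda_{\min}(K)\}$. By Lemma 1,
$$\langle y,My\rangle\ge\frac{\rho^2}{1+\lambda_{\min}(K)}\ge\rho^2\det(I+K)^{-1/n}.$$
Thus $Q(\gamma)\ge\alpha n\log\rho^2+(1-\alpha)\log(1+\sum_j\gamma_j)$. Since (7) implies $\alpha<1$, a minimizer exists.

(i) By Definition 1(c) and (9),
$$nq\hat\sigma^2=\alpha n\tau=\|My\|^2+\tau w. \tag{18}$$
Hence $w\le\alpha n$, and $d\le\alpha n+1\le2\alpha n\le m/2$. By (7),
$$N^2\le4\alpha n\lambda^2+2\zeta^2\le nq\sigma^2/4 .$$
The second inequality in (11) and the event $\mathcal E_3$ now give $\hat\sigma^2\ge\sigma^2/2$. Therefore $\tau=q\hat\sigma^2/\alpha\ge16\lambda^2$.

(ii) With $\eta=1/2$, inequality (5) reads
$$R+\tau d/2\le A+4\zeta^2+18\tau s/\psi_m .$$
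By (18) and $w\le2d$,
$$\alpha n\tau\le2\|\varepsilon\|^2+4(R+\tau d/2)\le7.5\,nq\sigma^2+72\tau s/\psi_m\le7.5\,nq\sigma^2+\alpha n\tau/2 .$$
So $\hat\sigma^2\le15\sigma^2$. Substituting $\tau\le15q\sigma^2/\alpha$ gives the claim.

(iii) A global solution of (3) is a local solution, and its $\gamma$ minimizes $L_\tau$. By (i) and Theorem 1,
$$R+2\tau d\le4\tau G(b)+48(A+\zeta^2).$$
Then (18) and (7) give $\alpha n\tau\le Cnq\sigma^2+8\tau G(b)\le Cnq\sigma^2+\alpha n\tau/2$. Thus $\tau\le Cq\sigma^2/\alpha$, and the claim follows. ∎

### 5.8 Proof of Corollary 2

Take $b=\beta$ and $t=s\Lambda$. Then $\lambda^2\le4\sigma^2\Lambda$ and $\zeta^2\le12\sigma^2s\Lambda$. Choose $c_0\le1/128$, and then choose $c_1$ small relative to $c_0$. This ensures (7) and $s\le\alpha n(\kappa_0/9)/144$. By Theorem 4(ii) and Proposition 2, it remains to show that $\psi_m\ge\kappa_0/9$.

In case (a) this follows from Proposition 1.

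In case (b), put $r=\min(p,s+2m)\le11\alpha n$. For $r\le n/16$, the singular values of an $n\times r$ standard Gaussian matrix lie in $[\sqrt n/2,3\sqrt n/2]$ with probability at least $1-2e^{-n/32}$ [8, Theorem II.13]. The number of supports of size $r$ is at most $e^k(p/k)^r$, which is at most $e^{n/64}$ for small $c_0$ and $c_1$. A union bound therefore gives, after column normalization, $\kappa_-(s+2m)\ge\kappa_0/9$ with probability at least $1-2e^{-n/64}$. Proposition 1 completes the proof. ∎

### 5.9 Proof of Theorem 5

By the Sherman–Morrison formula, adding $\theta/a_j$ to $\gamma_j$, for $\theta\ge-\ell_j$, changes $L_\tau$ by
$$\phi_j(\theta)=\log(1+\theta)-\frac{z_j\theta}{1+\theta}.$$
This is minimized at $\theta=\max(z_j-1,-\ell_j)$, which is the stated update. Suppose that the current point is not an approximate local solution. There are two cases.

If $z_j>2$ for some $j$, then $\phi_j(1)\le\log2-1<-1/4$.

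Otherwise $\sum_j\ell_j(1-z_j)=d-w>1$. Then $h=\ell_j(1-z_j)/2$ exceeds $1/(2p)$ for some $j$. Since $h\le\ell_j$ and $2h\le1-z_j$,
$$\phi_j(-h)\le-h+\frac{z_jh}{1-h}=-\frac{h(1-z_j-h)}{1-h}\le-h^2<-\frac1{4p^2}.$$

Resetting $\tau$ cannot increase (3). So each step taken before stopping lowers $Q$ by at least $1/(4p^2)$.

The initial value of $Q$ is at most $\alpha n\log\|y\|^2+\log\det(I+K_0)$. Theorem 4(i), applied to a global solution, shows that $\min Q\ge\alpha n\log(nq\sigma^2/2)$. The bound on the number of steps follows. ∎
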